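# Logarithmically Competitive Online LLM Inference with Doubly Logarithmic Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Large Language Model (LLM) inference scheduling when requests arrive over time, output lengths are unknown, and a cancelled request loses its progress. The objective is total latency, measured from each request's arrival. Let the output lengths lie in $[\ell,u]$, and write $\alpha=\ell/u$. Chen, Ye, and Zhou (2025) gave an $O(\log\alpha^{-1})$ guarantee for identical prompts and a large memory when all requests are present at time zero.

We obtain the same ratio on every arrival sequence, against the optimal hindsight schedule. Our algorithm is deterministic, uses no extra memory, and needs speed only $O(\log\log\alpha^{-1})$. We then show that both the speed and the ratio are nearly optimal, even for randomized algorithms that know the output lengths. At speed $o(\log\log\alpha^{-1}/\log\log\log\alpha^{-1})$, every algorithm has ratio at least $\exp((\log\alpha^{-1})^{1/2-o(1)})$. At our speed, every algorithm has ratio at least $(\log\alpha^{-1})^{1-o(1)}$. We also determine how speed trades against memory: at any fixed speed $\sigma$, the least memory factor that permits a polylogarithmic ratio is $(\log\alpha^{-1})^{\Theta(1/\sigma)}$.

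## 1. Introduction

An LLM server reads a prompt and then writes its answer one token at a time. It can advance many requests in one batch, but every token of every active request occupies space in a finite key-value (KV) cache. When the cache fills, some request must be cancelled and restarted later. The scheduler makes these decisions without knowing how long each answer will be.

Chen, Ye, and Zhou (2025) studied this problem with interval predictions of output length, assuming that all requests are present at time zero. That case now admits constant competitive ratios (Feng et al. 2026a,b). A deployed server, however, receives a stream of requests, and each user measures latency from the moment of submission. Arrivals create two difficulties:

- **Repeated cancellation.** A long request needs an uninterrupted stretch of memory. Bursts of short requests can destroy every attempt to serve it.
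- **Missed opportunities.** A hindsight scheduler places long requests in the quiet stretches. An online scheduler learns that a stretch was quiet only when it is over.

On equal hardware, these difficulties force a competitive ratio that is polynomial in the number of requests (Jaillet et al. 2025, Geng et al. 2025, D'Ambrosio 2026). We therefore ask how much better the hardware must be to recover a logarithmic guarantee.

### 1.1. Main Contribution

Write $L=\log\alpha^{-1}$, with all logarithms in base 2. We compare an online algorithm with speed $\sigma$ and memory $kM$ to the optimal hindsight schedule with speed 1 and memory $M$. This summary assumes identical prompts and a cache that holds $\Omega(L)$ requests of maximum size.

**Robust Algorithm $\mathcal A_{\rm ramp}$ and its Competitive Analysis.** The naive solution splits memory among length classes and needs $\sigma k=\Theta(L)$ (Section 3). Section 4 lowers this requirement exponentially. Our algorithm $\mathcal A_{\rm ramp}$ is $O(L)$-competitive with $k=1$ and $\sigma=O(\log L)$. It needs no per-request predictions and extends to unequal prompts.

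**Nearly Matching Lower Bounds.** Section 5 shows that the best achievable ratio changes abruptly near this speed. In the table, $C$ is a sufficiently large constant.

| Resources | Best competitive ratio |
|---|---|
| any constants $\sigma$ and $k$ | at least $\exp(\Omega(\sqrt L))$ |
| $k=1$, $\sigma=o(\log L/\log\log L)$ | at least $\exp(L^{1/2-o(1)})$ |
| $k=1$, $\sigma=\lceil C\log L\rceil$ | between $\Omega(L/\log^6L)$ and $O(L)$ |

If predictions are accurate within a constant factor, the speed needed for a polylogarithmic ratio is exactly $\Theta(\log L/\log\log L)$. Without predictions, our bounds on that speed differ by a factor $O(\log\log L)$.

**Speed versus Memory.** At any fixed speed $\sigma$, the least memory factor that permits a polylogarithmic ratio is $L^{\Theta(1/\sigma)}$. Speed and memory raise throughput equally, but for worst-case latency speed is exponentially more valuable.

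The results are asymptotic. The constants are large, and we report no experiments. The lower bounds use prompts that are at least as long as the outputs.

### 1.2. Other Related Work

**Optimization in LLM Inference.** Jaillet et al. (2025) introduced the memory model. For $n$ requests with adversarial arrivals and no cancellation, they proved a deterministic lower bound of $\Omega(\sqrt n)$, which D'Ambrosio (2026) sharpened to $\Theta(n)$. Wang et al. (2025), Ao et al. (2025), Kong et al. (2026), and Bao (2026) study simultaneous or stochastic arrivals. The closest positive result is that of Feng et al. (2026b), who allow adversarial arrivals and obtain a constant ratio for total *completion time*. That objective includes the sum of the arrival times, so it gives no multiplicative guarantee for latency.

**Scheduling with Resource Augmentation.** When preemption is free, a slightly faster machine compensates for unknown job sizes (Kalyanasundaram and Pruhs 2000). Without preemption, constant speed suffices offline (Bansal et al. 2007). Online algorithms use logarithmically many extra machines (Phillips et al. 2002, Epstein and van Stee 2001) or reject jobs (Lucarelli et al. 2018). With restarts and no augmentation, the ratio on $m$ machines is $\Omega(\sqrt{n/m})$, even with randomization (Geng et al. 2025).

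**Sources of the Techniques.** Geometric restart cutoffs appear in Jäger et al. (2025) and Feng et al. (2026a). Reserving capacity for each size class follows Phillips et al. (2002). Our algorithm also borrows slow start from congestion control (Jacobson 1988), queue-length weights from Tassiulas and Ephremides (1992), and the Landlord eviction rule from Young (2002). Our counting of pairs of requests is related to the potential function of Edmonds and Pruhs (2012). Nested random instances were used by Canetti and Irani (1998) for interval selection. All proofs below are self-contained.

## 2. Problem Settings

We add arrival times to the model of Chen, Ye, and Zhou (2025). There are finitely many requests. Request $i$ arrives at an integer time $r_i\ge0$, with a known prompt size $s_i\in[s_{\min},s_{\max}]$ and an unknown output length $o_i\in[\ell,u]$. Sizes are positive integers, and both ranges are known. A request is *older* than another if it arrives earlier, with ties broken by index.

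**Predictions.** Each request comes with a lower bound $\ell_i\in[\ell,o_i]$. Let $\theta$ be an upper bound on all ratios $o_i/\ell_i$. The case without predictions is $\ell_i=\ell$ and $\theta=\alpha^{-1}$.

**Batches, Memory, and Cancellation.** Let $\sigma$ and $k$ be positive integers. A $(\sigma,k)$-algorithm processes one batch every $1/\sigma$ time units, and each request in the batch generates one token. An active request holds $s_i+a$ units of memory, where $a$ counts its output tokens, including any token now being generated. Active requests may hold at most $kM$ units in total. Cancelling a request frees its memory and discards its output tokens. It does not change $o_i$.

**Large Memory.** Define
$$J=\bigl(2+\lceil L\rceil\bigr)\bigl(1+\lceil\log(s_{\max}/s_{\min})\rceil\bigr).$$
For identical prompts, $J=2+\lceil L\rceil$. In place of the limit $M\to\infty$ taken by Chen, Ye, and Zhou, we assume throughout that
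$$M\ge 4J(s_{\max}+u).\tag{1}$$

**Evaluation Metric.** If request $i$ completes at time $C_i$, the total end-to-end latency is $\mathrm{TEL}=\sum_i(C_i-r_i)$.

## 3. Benchmark Algorithms

### 3.1. Hindsight Benchmark and Competitive Ratio

Let $\mathrm{OPT}$ be the least total latency of a schedule with speed 1 and memory $M$ that knows the whole instance. Fix such a schedule, with completion times $C_i^*$. Note that $\sum_i o_i\le\mathrm{OPT}$.

**Definition 1 (Competitive Ratio).** For an online algorithm $\mathcal A$, $\mathrm{CR}(\mathcal A)$ is the supremum of $\mathbb E[\mathrm{TEL}(\mathcal A)]/\mathrm{OPT}$ over all instances.

We round sizes as follows. The *prompt class* of request $i$ is the least $b\ge0$ with $s_i\le2^bs_{\min}$. Its *final stage* $j(i)$ is the least $j\ge0$ with $o_i\le2^j\ell$. A *type* is a pair $c=(b,j)$ of a prompt class and a stage. Its cutoff, width, and volume are
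$$p_c=2^j\ell,\qquad w_c=2^bs_{\min}+p_c,\qquad v_c=w_cp_c.$$
There are at most $J$ types. Cutoff and volume at least double from one stage to the next.

Let $P_i,W_i,V_i$ be the cutoff, width, and volume of request $i$ at its final stage. Then $P_i\le2o_i$ and $W_i\le2(s_i+o_i)$. The *core* of request $i$ is the interval
$$I_i=[\,C_i^*-P_i/4,\;C_i^*\,)\subseteq[r_i,C_i^*).$$

**Lemma 1.** *For every finite nonnegative measure $\nu$ on time, $\sum_iW_i\,\nu(I_i)\le4M\,\nu(\mathbb R)$.*

*Proof.* At any time in $I_i$, the hindsight schedule is within $o_i/2$ tokens of completing $i$. It therefore holds at least $s_i+o_i/2\ge W_i/4$ units of memory for $i$. Hence $\sum_{i:t\in I_i}W_i\le4M$ for every $t$. Integrate against $\nu$. ∎

### 3.2. Naive Benchmark Algorithm

The naive algorithm $\mathcal A_{\rm lane}$ keeps one queue for each type. Request $i$ enters its prompt class at the first stage whose cutoff is at least $\ell_i$.

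For type $c$, time is divided into half-open *rounds* of length $p_c/\sigma$, starting at time 0. A *probe* runs one request from scratch for one round and reserves $w_c$ units of memory. It *survives* if it is not interrupted before the round ends. After a surviving probe, a finished request leaves. An unfinished request is cancelled and moves to the next stage.

A request counts as a member of its queue until one of its probes there has survived. If it produces its last token earlier, it is answered immediately and a placeholder takes its place. Thus each request has exactly one surviving probe in each queue it visits, and
$$\sum_{c\text{ visited by }i}p_c\le2P_i\le4o_i,\qquad\sum_{c\text{ visited by }i}v_c\le2V_i.\tag{2}$$
Let $n(t)$ be the total length of the queues, and let $\mathrm{ALG}=\int n(t)\,dt$. Then $\mathrm{TEL}\le\mathrm{ALG}$.

Set $B=kM/2$ and $m_c=\lfloor B/(Jw_c)\rfloor$. By (1), $m_c\ge1$, so
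$$B/2\le Jm_cw_c\le B.\tag{3}$$
Each type has a private *lane*. In every round, the lane probes the $m_c$ oldest requests in the queue, or all of them if there are fewer. Lane probes always survive, so $\mathrm{ALG}$ is finite. Together the lanes reserve at most $B$ units of memory.

The next lemma also holds when other probes run alongside the lanes.

**Lemma 2.** *For an integer $D\ge0$, let $H_D$ be the sum over $i$ of the time after $C_i^*$ that request $i$ spends in stages at most $j(i)-D$. Then*
$$H_D\le2^{-D}\Bigl(\frac{128J}{\sigma k}\,\mathrm{ALG}+\frac8\sigma\,\mathrm{OPT}\Bigr).$$

*Proof.* Let $n_i$ be the number of requests older than $i$ that are in the queues at time $C_i^*$. Consider a type-$c$ round that starts at or after $C_i^*$, with $i$ in queue $c$ but not in the lane. This round removes $m_c$ of those older requests from queue $c$ for good. So the time that $i$ spends in queue $c$ after $C_i^*$ is at most
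$$\Bigl(\frac{n_i}{m_c}+2\Bigr)\frac{p_c}{\sigma}\le\frac2\sigma\Bigl(\frac{Jn_iv_c}{B}+p_c\Bigr),$$
by (3). The sum over stages at most $j(i)-D$ is at most $2^{2-D}(Jn_iV_i/B+P_i)/\sigma$.

The $n_i$ older requests are present throughout $I_i$, so $n_iV_i\le4W_i\int_{I_i}n(t)\,dt$. Lemma 1 gives $\sum_in_iV_i\le16M\cdot\mathrm{ALG}$. Finally, $\sum_iP_i\le2\,\mathrm{OPT}$. ∎

Since $\mathrm{ALG}\le\mathrm{OPT}+H_0$, the lemma gives $\mathrm{CR}(\mathcal A_{\rm lane})\le18$ when $\sigma k\ge256J$. This is the usual guarantee from classifying jobs by size. The lanes cannot work with much less.

**Example 1.** Suppose that $\lfloor M/(s_{\min}+\ell)\rfloor$ requests with prompt size $s_{\min}$ and output length $\ell$ arrive every $\ell$ time units. The hindsight schedule starts each on arrival. If $\sigma k<J$, their lane is slower than the arrival rate, and the ratio of $\mathcal A_{\rm lane}$ is unbounded.

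## 4. Robust Advanced Scheduling Algorithm

Example 1 shows that one type must sometimes receive a constant fraction of the memory. Claiming that much at once is risky, because all of the work may be cancelled. Algorithm $\mathcal A_{\rm ramp}$ keeps the lanes and uses the other $B$ units of memory as a shared pool. It has an integer parameter $K\ge2$ and follows two rules.

1. *Admission by Slow Start.* In each round, a type sends one *group* of probes to the pool. The group's size depends on an allowance that grows after a success and shrinks after an eviction. Earlier successes therefore pay for every failure. About $\log_KJ$ successes take a type from the size of its lane to the size of the pool.

2. *Eviction by Credit.* Each group receives credit proportional to its queue length and its cutoff. When the pool overflows, all groups lose credit equally, and a group with no credit is evicted.

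---

**Algorithm 1: $\mathcal A_{\rm ramp}$**

Set the allowance $y_c\leftarrow0$ for every type $c$. At each time $t\in\{0,1/\sigma,2/\sigma,\dots\}$, do the following.

1. For each type $c$ whose round ends at $t$, release its surviving probes, and remove or advance their requests. If its group was evicted, set $y_c\leftarrow y_c/K$. Otherwise call the round *successful* and set $y_c\leftarrow Kg_cq_c$.
2. Add the new arrivals to their queues.
3. For each type $c$ whose round starts at $t$, let $q_c$ be its queue length, and start its lane probes. If $q_c\le m_c$, set $g_c\leftarrow0$ and form no group. Otherwise set
$$g_c\leftarrow\min\bigl\{q_c-m_c,\;\;Jm_c,\;\;m_c+\lfloor y_c/q_c\rfloor\bigr\},$$
and put the next $g_c$ oldest requests in the pool as a group with credit $q_cp_c$.
4. While the groups reserve more than $B$ units, let $\delta$ be the least credit of a group. Deduct $\delta$ from every group's credit, and evict one group whose credit is zero. Its probes are cancelled, and its requests stay in their queue.
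5. Generate one token for every running probe.

---

The algorithm never exceeds memory $2B=kM$. It uses the upper bound $u$ only to compute $J$.

**Theorem 1.** *Let $E=\lceil\log_KJ\rceil$ and $D=\min\{2\lceil\log J\rceil,\,1+\lceil\log\theta\rceil\}$. If*
$$\sigma\ge32E\qquad\text{and}\qquad\sigma k\ge2^{12}DK,$$
*then $\mathrm{CR}(\mathcal A_{\rm ramp})\le13J$.*

Taking $K=2$ and $k=1$ gives the main result.

**Corollary 1.** *With memory $M$, no predictions, and speed $2^{14}\lceil\log J\rceil$, algorithm $\mathcal A_{\rm ramp}$ is $13J$-competitive. For identical prompts, the speed is $O(\log\log\alpha^{-1})$ and the ratio is $O(\log\alpha^{-1})$.*

### 4.1. Logarithmic Competitive Ratio of $\mathcal A_{\rm ramp}$

Define the *value* of a type-$c$ probe as $q_cv_c$, where $q_c$ is the queue length at the start of its round. Let $R$ be the total value of all surviving probes.

The proof of Theorem 1 has two parts. Part 1 shows that $R$ controls both the latency and the congestion in the pool. Part 2 bounds $R$ by charging it to the hindsight schedule. When the type is fixed, we drop the subscript $c$.

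**Part 1: Relate latency and congestion to value.**

**Lemma 3.** $\mathrm{ALG}\le\dfrac{2J}{\sigma B}R+\mathrm{OPT}$.

*Proof.* In each queue, a request waits less than one round for a round to start, and it spends one round in its surviving probe. By (2), these times total at most $8\,\mathrm{OPT}/\sigma\le\mathrm{OPT}$.

In every other round that the request spends in the queue, the lane is full. A round with a full lane contributes at most $qp/\sigma$ to this remaining time. By (3), its lane probes have value $mqv\ge Bqp/(2J)$. Sum over all such rounds. ∎

We record congestion in a measure $\nu$ on time. Each deduction in Step 4 puts mass $\delta$ at the time it occurs. Each surviving probe puts its value divided by $B$ at the start of its round.

**Lemma 4.** $\nu(\mathbb R)\le3KR/B$.

*Proof.* At each deduction, charge every group $\delta$ times its reserved memory. These charges total at least $B\delta$. Over its lifetime, a group is charged at most $gw\cdot qp$, which is its value. So $B$ times the sum of all deductions is at most the total value of all groups, evicted or not.

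An evicted group satisfies $gq\le mq+y$, and its lane is full in that round. Its value is therefore at most the value of those lane probes plus $yv$. The allowance starts at zero, becomes $Kgq$ after a success, and is divided by $K\ge2$ after each eviction. Hence the terms $yv$ in a maximal run of evictions sum to at most $2K$ times the value of the preceding successful group.

All groups together thus have value at most $(2K+1)R$. Adding the mass of the surviving probes gives $B\nu(\mathbb R)\le(2K+2)R\le3KR$. ∎

Divide the rounds of each type into consecutive *phases* of $2E$ rounds. A type-$c$ phase has length $2Ep_c/\sigma\le p_c/16$. The next lemma says that a backlog can persist through a phase only if $\nu$ is large there.

**Lemma 5.** *Let $F$ be a type-$c$ phase. Suppose that $z$ requests are in queue $c$ at its start and have no surviving probe during it. Then $\nu(F)\ge\sigma z|F|/4$.*

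*Proof.* Assume $z\ge1$. In every round of $F$ we have $q\ge z$. At the start of each round, define
$$Y=\min\{Jmz,\ \max\{mz,y\}\},\qquad e=\Bigl\lceil\log_K\frac{Jmz}{Y}\Bigr\rceil\in\{0,\dots,E\}.$$
An eviction divides $Y$ by at most $K$, so it raises $e$ by at most 1.

A successful round cannot have probed the whole queue. Hence $g=\min\{Jm,\,m+\lfloor y/q\rfloor\}$ in such a round. Since $(m+\lfloor y/q\rfloor)q\ge\max\{mq,y\}$, we get $gq\ge Y$. The new allowance is at least $KY$. So a success lowers a positive $e$ by at least 1, and it keeps $e=0$ unchanged.

Let $f$ be the number of evictions in $F$, and let $a$ be the number of successes that start with $e=0$. At most $E+f$ successes start with $e>0$. Therefore $2E\le a+2f+E$, that is, $a+2f\ge E$.

Each of the $a$ successes has $gq\ge Jmz$, so it contributes mass at least $Jmzv/B\ge zp/2$, by (3). Each evicted group loses all of its credit $qp\ge zp$ during its own round. Thus
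$$\nu(F)\ge(a/2+f)\,zp\ge Ezp/2=\sigma z|F|/4.\qquad∎$$

**Part 2: Charge the value to the hindsight schedule.**

A request in queue $c$ at time $t$ is *stalled* if it has no surviving type-$c$ probe in the type-$c$ phase containing $t$ or in the next phase. Let $z_c(t)$ be the number of stalled requests in queue $c$. Let $I_i'$ be the first half of the core $I_i$, so that $|I_i'|=P_i/8$. We claim that
$$\int_{I_i'}z_c(t)\,dt\le\frac4\sigma\,\nu(I_i)\qquad\text{whenever }p_c\le P_i.\tag{4}$$
Let $F$ be a type-$c$ phase that meets $I_i'$, and let $F^+$ be the next phase. Lemma 5 gives $z_c(t)\le4\nu(F^+)/(\sigma|F|)$ for $t\in F$. Since $|F|\le P_i/16$, we have $F^+\subseteq I_i$. Summing over $F$ proves (4).

Call a queued request $i$ *exceptional* at time $t$ if at least one of the following holds:

- $t<C_i^*$;
- it is not stalled;
- its stage is at most $j(i)-D$.

Let $X(t)$ be the number of exceptional requests. We claim that
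$$\int X(t)\,dt\le2\,\mathrm{OPT}+\frac{128}{J\sigma k}\,\mathrm{ALG}.\tag{5}$$
The first condition contributes at most $\mathrm{OPT}$. A request fails to be stalled in queue $c$ for at most two phases, a time of at most $p_c/8$. By (2), the second condition contributes at most $\mathrm{OPT}/2$.

The remaining contribution is at most $H_D$. If $D=1+\lceil\log\theta\rceil$, every request $i$ enters above stage $j(i)-D$, so $H_D=0$. Otherwise $2^D\ge J^2$, and Lemma 2 gives $H_D\le128\,\mathrm{ALG}/(J\sigma k)+\mathrm{OPT}/2$. This proves (5).

**Lemma 6.** $R\le6\sigma B\cdot\mathrm{OPT}+128M\int X(t)\,dt$.

*Proof.* Consider triples $(c,i',i)$ in which $i'$ has a surviving type-$c$ probe, starting at some time $t_0$, and $i$ is in queue $c$ at time $t_0$. By definition, $R$ is the sum of $v_c$ over these triples. We split them into three cases.

*Case (a): $i=i'$, or $i$ is older than $i'$.* Requests are probed oldest first, so $i$ is probed in the same round. For fixed $c$ and $i'$ there are at most $(J+1)m_c$ such requests. By (3), they contribute at most $2Bp_c$. By (2), this case totals at most $8B\cdot\mathrm{OPT}$.

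*Case (b): $i$ is younger than $i'$, and $t_0<C_i^*$.* Fix $i$. All the probes concerned run within $[r_i,\,C_i^*+P_i/\sigma]$. The volume of a probe equals $\sigma$ times its width times its duration, and at most $2B$ units are reserved at any time. So $i$ contributes at most $2B(\sigma(C_i^*-r_i)+P_i)$. This case totals at most $(2\sigma+4)B\cdot\mathrm{OPT}$.

*Case (c): $i$ is younger than $i'$, and $t_0\ge C_i^*$.* Fix $i$ and a type $c=(b,j)$ that it visits. Let $N_{i,c}$ be the number of requests $i'$ in this case.

Take $t\in I_i'$. Each such $i'$ satisfies $r_{i'}\le r_i\le t<t_0$. So at time $t$ it is in some queue $(b,j')$ with $j'\le j\le j(i')$. If it is not exceptional, then it is stalled and $j'>j(i')-D\ge j-D$. Hence
$$N_{i,c}\le X(t)+\sum_{j-D<j'\le j}z_{(b,j')}(t).$$
Averaging over $t\in I_i'$ and applying (4) gives
$$N_{i,c}\le\frac8{P_i}\Bigl(\int_{I_i}X(t)\,dt+\frac{4D}\sigma\,\nu(I_i)\Bigr).$$
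Multiply by $v_c$, sum over $c$ using (2), and sum over $i$ using Lemma 1. This case totals at most
$$64M\Bigl(\int X(t)\,dt+\frac{4D}\sigma\,\nu(\mathbb R)\Bigr)\le64M\int X(t)\,dt+\frac{1536\,DK}{\sigma k}\,R,$$
where the inequality is Lemma 4. The last term is at most $R/2$.

Cases (a) and (b) together total at most $3\sigma B\cdot\mathrm{OPT}$. Since $R$ is finite, we may subtract $R/2$ from both sides, which proves the lemma. ∎

*Proof of Theorem 1.* We have $\sigma k\ge2^{13}$. Lemmas 3 and 6, followed by (5), give
$$\mathrm{ALG}\le(12J+1)\,\mathrm{OPT}+\frac J{16}\int X(t)\,dt\le\Bigl(12J+1+\frac J8\Bigr)\mathrm{OPT}+2^{-10}\,\mathrm{ALG}.$$
Since $J\ge2$, it follows that $\mathrm{ALG}\le13J\cdot\mathrm{OPT}$. ∎

### 4.2. Heterogeneous Prediction Intervals

Suppose that each request has its own prediction interval $[\ell_i,u_i]$. The algorithm uses only $\ell_i$, and Theorem 1 applies with $\theta=\max_iu_i/\ell_i$. Better predictions reduce the speed it needs.

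**Corollary 2.** *If $\theta=O(1)$, then $\mathcal A_{\rm ramp}$ is $13J$-competitive with memory $M$ and speed $O(\log J/\log\log J)$.*

*Proof.* Take $K=\max\{2,\lceil\sqrt{\log J}\rceil\}$. Then $DK=O(\sqrt{\log J})$ and $E=O(\log J/\log\log J)$. ∎

## 5. Extensions: Lower Bounds and the Trade-off between Speed and Memory

### 5.1. Near-Optimality of the Speed and the Ratio

In the next two theorems, all prompts have the same size $s\ge u$, and $M$ is any value satisfying (1). The algorithm $\mathcal A$ is any online $(\sigma,k)$-algorithm. It may be randomized, and it may learn $o_i$ on arrival. Put $G=384\sigma k$. The proofs are in the Appendix.

**Theorem 2.** *If $d=\lfloor\sqrt L/G^{2\sigma+1}\rfloor$ is at least 2, then $\mathrm{CR}(\mathcal A)\ge2^d/96$.*

For constant $\sigma$ and $k$, this bound is $\exp(\Omega(\sqrt L))$. Whenever $\sigma\log(2\sigma k)=o(\log L)$, it is $\exp(L^{1/2-o(1)})$. So the speed in Corollary 2 is optimal up to a constant factor, and the speed in Corollary 1 is optimal up to a factor $O(\log\log L)$.

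**Theorem 3.** *If $L\ge2$ and $L\ge2G^4\log^2L$, then*
$$\mathrm{CR}(\mathcal A)\ge\frac{L}{34\,G^4\log^2L}.$$

At the speeds of Corollaries 1 and 2, this bound is $\Omega(L/\log^6L)$. The ratio $O(L)$ is therefore optimal up to powers of $\log\log\alpha^{-1}$.

### 5.2. Speed versus Memory

**Corollary 3.** *Fix $\sigma$ and consider identical prompts, with $L\to\infty$. A memory factor $k\le L^{65/\sigma}$ suffices for ratio $O(L)$ without predictions. If $k\le L^{1/(13\sigma)}$, every online algorithm has worst-case ratio $\exp(\Omega(L^{1/4}))$.*

*Proof.* If $\sigma<32$, use $\mathcal A_{\rm lane}$ with $k=256J$. Otherwise take $K=\lceil J^{1/\lfloor\sigma/32\rfloor}\rceil$, so that $32E\le\sigma$. Theorem 1 then applies with $k=2^{12}DK=O(J^{64/\sigma}\log J)$.

If $k\le L^{1/(13\sigma)}$, then $G^{2\sigma+1}\le G^{3\sigma}\le L^{1/4}$ for large $L$. Apply Theorem 2. ∎

### 5.3. Identical Machines with Restarts

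Take $k=1$, $s=mu+1$, and $M=m(s+u)$. Any $m$ requests fit in memory, and no $m+1$ do. The model is then total flow time on $m$ identical machines with restarts. Condition (1) becomes $m\ge4(2+\lceil L\rceil)$. Under this condition, Corollaries 1 and 2 and Theorems 2 and 3 hold for that classical problem as well.

## 6. Conclusion

The logarithmic guarantee that Chen, Ye, and Zhou sought for a single batch is attainable under arbitrary arrivals and unknown output lengths. It requires doubly logarithmic speed and no extra memory. Neither the speed nor the ratio can be improved by much.

Two questions remain open. The first is whether unknown lengths really cost the extra factor of $\log\log\log\alpha^{-1}$ in speed. The second is whether the lower bound $\exp(\Omega(\sqrt{\log\alpha^{-1}}))$ can be matched at constant speed.

# Appendix: Proofs of Statements

## A. Nesting Technique for Theorems 2 and 3

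Both proofs place copies of a random pattern inside one another, at ever smaller time scales. A hindsight schedule can serve each copy while rarely overlapping the copies inside it. An online algorithm must overlap them much more often, and it lacks the memory to do so at every scale.

Divide time into *slots* of equal integer length. A *cell* consists of $G$ slots, and a *block* consists of $2\sigma$ cells. Let $p$ be the length of a block. At speed $\sigma$, a request of output length $p$ needs two cells' worth of time. So its final run contains a whole cell.

A *pattern of size $N$* lasts $SN$ blocks. It specifies random arrivals of requests of output length $p$, together with a random set of *occupied* slots. Exactly a fraction $\beta$ of the slots is occupied. The constants $S$ and $\beta$ do not depend on $N$.

A *policy* for a pattern is a deterministic online rule with speed $\sigma$ and unlimited memory. It learns of a request on arrival, and it learns whether a slot is occupied when that slot starts. The *load* of an occupied slot is the number of the pattern's requests that remain active throughout it. Let $\omega$ be the expected average load of the occupied slots.

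**Definition 2 (Hard Patterns).** Consider a family with one pattern for each size $N$, each slot length, and each integer $\mu\ge1$. For an integer $\Lambda\ge1$, the family is *$(\Lambda,\varepsilon)$-hard* if there is a constant $a>0$ such that the following hold with $U=a\mu N^2p$.

- **(H1)** Every policy has expected total latency at least $U(1-\Lambda\omega/\mu)$.
- **(H2)** There is a *fast* schedule with expected total latency at most $\varepsilon U$. In expectation, it is busy in at most a fraction $1/(48k\Lambda)$ of the occupied slots.
- **(H3)** There is a *safe* schedule with expected total latency at most $12U$. It is idle in all occupied slots.

Both schedules use hindsight and speed 1. They keep at most $\mu$ requests active at a time and finish within the pattern.

**Lemma 7.** *Suppose that a $(\Lambda,\varepsilon)$-hard family exists. Let $d\ge2$ be an integer, and let $h=8k\Lambda d$. If*
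$$h\log(4\sigma GS)+h^2\log(1/\beta)\le L,\tag{6}$$
*then $\mathrm{CR}(\mathcal A)\ge1/(4\varepsilon+48\cdot2^{-d})$.*

*Proof.* Set $\mu=\lceil M/(4sd)\rceil$. The algorithm can hold at most $kM/s\le4kd\mu$ active requests.

By (6), $L\ge h\ge8d$, so (1) gives $M\ge8s(d+1)$. It follows that
$$2s(d+1)\mu\le3M/4+2s(d+1)\le M.$$
Each request uses at most $2s$ units, so any $(d+1)\mu$ requests fit in memory $M$.

*The instance.* Let $T_{h+1}=\ell$. For $j=h,\dots,1$, define
$$N_j=\lceil\beta^{-(j-1)}\rceil,\qquad p_j=2\sigma G\,T_{j+1},\qquad T_j=SN_jp_j.$$
A *level-$j$ copy* is a pattern of size $N_j$ with slot length $T_{j+1}$. It lasts $T_j$ time units. Start with one level-1 copy. For $j<h$, place a level-$(j+1)$ copy in each occupied slot of each level-$j$ copy. The patterns are drawn independently in advance, one for every position a copy could take.

All output lengths lie in $[\ell,u]$, because $p_1\le T_1\le\ell(4\sigma GS\beta^{-h})^h\le u$ by (6).

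The number $Z_j$ of level-$j$ copies is deterministic, and $Z_jT_j=\beta^{j-1}T_1$. Let $U_j=a\mu N_j^2p_j$ and $Q=a\mu T_1/S$. Then
$$Z_jU_j=QN_j\beta^{j-1}\in[Q,2Q].\tag{7}$$

*The online cost.* Fix a position for a copy. Condition on the algorithm's random bits and on the patterns drawn for all other positions. This determines whether the copy is present. If it is, the algorithm's treatment of its requests is a policy, so (H1) applies.

Let $\omega_j$ be the expected average load of the occupied slots at level $j$. The expected latency at that level is at least
$$Z_jU_j\max\{0,\,1-\Lambda\omega_j/\mu\}\ge Q(1-\Lambda\omega_j/\mu).$$

Each occupied slot at level $h$ lies in one occupied slot at every level. The requests counted in these $h$ loads are active simultaneously, so the loads sum to at most $4kd\mu$. All occupied slots at a given level contain the same number of occupied level-$h$ slots. Averaging therefore gives $\sum_j\omega_j\le4kd\mu$, and
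$$\mathbb E[\mathrm{TEL}(\mathcal A)]\ge Q(h-4k\Lambda d)=Qh/2.$$

*The hindsight cost.* An ancestor *covers* a copy if the ancestor's fast schedule is busy in the slot containing that copy. Use the fast schedule for every copy covered by fewer than $d$ ancestors. Use the safe schedule for every other copy.

The copies containing a given time form a chain, and all but the deepest are in an occupied slot. Such a copy can be busy only if it uses its fast schedule, and it then covers all the deeper copies in the chain. So at most $d$ of them are busy. Including the deepest copy, at most $(d+1)\mu$ requests are active, and the schedule is feasible.

Choose a uniform level-$j$ copy by descending through uniformly chosen occupied slots. By (H2), each ancestor covers it with probability at most $\eta=1/(48k\Lambda)$, conditionally on the earlier steps. The probability that at least $d$ ancestors cover it is at most
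$$\binom hd\eta^d\le\Bigl(\frac{\mathrm e\,h\eta}{d}\Bigr)^d=\Bigl(\frac{\mathrm e}{6}\Bigr)^d\le2^{-d}.$$
The copy's own pattern is independent of this event. By (H2), (H3), and (7),
$$\mathbb E[\mathrm{OPT}]\le2Qh\,(\varepsilon+12\cdot2^{-d}).$$
The lemma follows because $\mathbb E[\mathrm{TEL}(\mathcal A)]\le\mathrm{CR}(\mathcal A)\cdot\mathbb E[\mathrm{OPT}]$. ∎

## B. Supplementary Materials for Section 5

Call a cell *light* if only its first slot is occupied, *heavy* if all its slots are occupied, and *empty* if none is.

**Proof of Theorem 2.** Let $\varphi=G^{-2\sigma}$ and $n_0=2^dN/\varphi$. The pattern has three parts, each of $n_0$ blocks.

1. In the first part, each cell is independently light with probability $1/G$, and heavy otherwise. A block is *quiet* if all its cells are light, which has probability $\varphi$. A batch of $\mu$ requests arrives at the end of each quiet block.
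2. In the second part, a slot is occupied exactly when the corresponding slot of the first part is not.
3. The third part is empty.

Thus $S=3\cdot2^d/\varphi$ and $\beta=1/3$, and there are $2\sigma Gn_0$ occupied slots. We show that the family is hard with
$$U=\varphi n_0^2\mu p/4,\qquad\Lambda=8\sigma/\varphi,\qquad\varepsilon=12\cdot2^{-d}.$$

*(H1).* Fix a cell of the first part. Let $x$ requests remain active throughout its first slot, and let $x'\le x$ remain active throughout the cell. The number $x$ is independent of whether the cell is light, so
$$\mathbb E[x']\le\mathbb E[x]/G+\mathbb E[x'\mathbf 1_{\rm heavy}].$$
The total load in the cell is at least $x+(G-1)x'\mathbf 1_{\rm heavy}$. Its expectation is therefore at least $(G-1)\mathbb E[x']$.

Every request completed in the first part remains active throughout one of its cells. So the expected number of such requests is at most $2\sigma Gn_0\omega/(G-1)\le4\sigma n_0\omega$.

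In expectation, $\varphi n_0\mu/2$ requests arrive by the midpoint of the first part. Those not completed by its end have latency at least $n_0p/2$. The expected total latency is at least
$$\frac{n_0p}2\Bigl(\frac{\varphi n_0\mu}2-4\sigma n_0\omega\Bigr)=U(1-\Lambda\omega/\mu).$$

*(H2).* Run each batch in the next quiet block, and run the last batch in the third part. At most one batch is present at a time, so the total latency is at most $3n_0p\mu\le12\cdot2^{-d}U$. In expectation, the schedule is busy in at most $2\sigma\varphi n_0$ occupied slots. This is a fraction $\varphi/G=1/(48k\Lambda)$.

*(H3).* Run all batches in the third part, one per block. The expected total latency is at most $\varphi n_0\mu\cdot3n_0p=12U$.

It remains to check (6). Here $h=G^{2\sigma+1}d/6$ and $\log(4\sigma GS)\le d+(2\sigma+2)\log G\le h$. The left side of (6) is at most $3h^2\le(G^{2\sigma+1}d)^2\le L$. Lemma 7 gives $\mathrm{CR}(\mathcal A)\ge2^d/96$. ∎

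**Proof of Theorem 3.** Let $A=2^d$ be the largest power of two not exceeding $L/(G^3\log^2L)$. The hypothesis gives $A\ge G$ and $2\le d\le\log L$.

A *period* consists of $N$ blocks whose cells are all of one kind. Start with $G$ light periods, each followed by an empty period. Draw $\gamma$ uniformly from $\{1,\dots,G\}$, and insert $A$ heavy periods directly after the $\gamma$-th light period. A batch of $N\mu$ requests arrives at the start of each of the first $\gamma$ light periods.

Thus $S=A+2G$ and $\beta=(A+1)/(A+2G)$, and there are $2\sigma NG(A+1)$ occupied slots. We show that the family is hard with
$$U=AN^2\mu p/2,\qquad\Lambda=8\sigma(A+1),\qquad\varepsilon=4G/A.$$

*(H1).* For all outcomes with $\gamma\ge e$, the policy sees the same history until the $e$-th light period ends. On that history, let $x_e$ be the number of requests of batch $e$ that remain active throughout some cell of this period. The expected total load in light cells is at least $\frac12\sum_{e\le G/2}x_e$.

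Let $\xi$ be the number of requests of batch $\gamma$ completed by the end of the heavy periods. Each of them is counted in $x_\gamma$ or adds $G$ to the total load of a heavy cell. Hence
$$\mathbb E[\xi\,\mathbf 1_{\gamma\le G/2}]\le\frac2G\,\mathbb E[\text{total load}]=4\sigma N(A+1)\omega.$$
The other requests of that batch have latency at least $ANp$. The expected total latency is at least
$$ANp\,\bigl(N\mu/2-4\sigma N(A+1)\omega\bigr)=U(1-\Lambda\omega/\mu).$$

*(H2).* Run batch $\gamma$ in its own light period. Run every earlier batch in the empty period that follows its light period. The total latency is at most $GN\mu\cdot2Np=\varepsilon U$. The schedule is busy in a fraction $1/(G(A+1))=1/(48k\Lambda)$ of the occupied slots.

*(H3).* Move batch $\gamma$ to the empty period after the heavy periods. The total latency is then at most $(A+2G)N^2\mu p\le6U$.

To check (6), note that $h=G(A+1)d/6$. We have $\log(4\sigma GS)\le\log A^3=3d$ and $h\log(1/\beta)\le3Gh/(A+1)=G^2d/2$. The left side of (6) is therefore at most $hG^2d\le G^3Ad^2\le L$. Lemma 7 gives
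$$\mathrm{CR}(\mathcal A)\ge\frac A{16G+48}\ge\frac A{17G}\ge\frac L{34\,G^4\log^2L}.\qquad∎$$
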